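# Off-policy optimization and evaluation for expected reciprocal rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what logged whole-page rewards reveal about expected reciprocal rank (ERR), a ranking metric that is not additive over slots. The pseudoinverse estimator of Swaminathan et al. is biased for ERR, yet it trains good ERR rankers. We show that this reflects an exponential gap between optimization and evaluation. When ranking $\ell$ of $m$ documents under uniform logging, maximizing the pseudoinverse estimate over a class that contains the ideal ranker finds an $\varepsilon$-optimal policy from $\tilde O(\ell m/\varepsilon^2)$ samples. In contrast, for long slates and large pools, estimating even the ideal ranker's value requires $m^{\Omega(1/\sqrt\varepsilon)}$ samples. A new estimator matches this exponent, improving on the $m^{O(1/\varepsilon)}$ samples of prefix importance weighting. We determine the logarithm of the evaluation complexity up to universal constants for all $\ell$, $m$ and $\varepsilon\le 1/100$, and find its exact leading constant for geometric discounts.

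## 1 Introduction

Search and recommendation systems use their logs to choose a ranking policy and to predict how well it will do. Swaminathan et al. [17] showed that both tasks are tractable when the page-level reward is a sum of unobserved slot-level terms. Their *pseudoinverse estimator* (PI) needs $O(\ell m/\varepsilon^2)$ uniformly logged samples, however those terms vary with the context.

They also tested PI on ERR [4], where a good document reduces the value of everything below it. The estimates were biased. Nevertheless, a ranker trained on rewards imputed by PI scored higher on ERR than their supervised baseline [17, Sec. 4]. This raises a question: *why should PI select the right policy for a metric that it cannot estimate, and could any other method estimate that metric at a similar cost?*

Previous estimators for such metrics observe slot-level rewards and reweight each by the propensity of the whole prefix above it [9, 14]. Under uniform logging, the weight of a deterministic target at depth $j$ is $m!/(m-j)!$. Slots below depth $1/\varepsilon$ contribute at most $\varepsilon$ to ERR, so this approach uses $m^{O(1/\varepsilon)}$ samples.

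We keep the setting of [17], with one reward per page and no model of how relevance depends on the context. Our contributions are:

1. **A guarantee for PI without linearity.** The expected PI estimate is maximized by the ideal ranking. A policy that loses $\eta$ in this estimate loses $O(\eta\ln(1/\eta))$ in ERR, and this is tight.
2. **The swap estimator.** It evaluates ERR from $m^{O(1/\sqrt\varepsilon)}$ page-level rewards. In effect, it replaces the depth in the exponent by its square root.
3. **Matching lower bounds.** They hold even when the position of the click is observed. The bound $m^{\Omega(1/\sqrt\varepsilon)}$ persists when the target is promised to be optimal.

**Related work.** Li et al. [12] evaluate rankings under click models without interactions between documents, and Vlassis et al. [18] reduce the variance of PI. Cief et al. [5] optimize rankings offline by estimating click-model parameters. Calauzènes et al. [3] rule out convex calibrated score-based surrogates for ERR when the relevance vector is random given the context. In our setting the context determines that vector, as in the experiments of [17].

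Our tools have several sources. The square root comes from approximate inclusion–exclusion [8, 13] and the approximate degree of AND [2]. A square root also appears in the exponent of a recent adaptive-query version of that problem [1]. Randomizing adjacent pairs to debias clicks is due to Radlinski and Joachims [16]. The lower bounds use moment matching [11, 19] and the Chebyshev expansion of a monomial [15]. To our knowledge, the guarantee for PI, the extraction of inclusion–exclusion terms from page-level rewards, and the resulting sample complexities are new.

## 2 Setting and notation

Let $A$ be a pool of $m$ documents and let $2\le\ell\le m$. A *slate* $s=(s_1,\dots,s_\ell)$ lists distinct documents, and $s[j]=\{s_1,\dots,s_j\}$. In each round a context $x\sim D$ arrives, a slate $s$ is shown, and a reward $r\in[-1,1]$ with mean $V(x,s)$ is recorded. A policy $\pi$ has value $V(\pi)=\mathbb E_x\mathbb E_{s\sim\pi(\cdot|x)}V(x,s)$.

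Fix known discounts $1=w_1>\dots>w_\ell>w_{\ell+1}=0$. Their decrements $d_j=w_j-w_{j+1}$ sum to one.

**Assumption 1 (Cascade metric).** Each context has unknown *skip probabilities* $u_x:A\to[0,1]$ such that, writing $u_x(S)=\prod_{a\in S}u_x(a)$,
$$
V(x,s)=\sum_{j=1}^\ell w_j\bigl(1-u_x(s_j)\bigr)\,u_x(s[j-1])=1-\sum_{j=1}^\ell d_j\,u_x(s[j]).\tag{1}
$$

We drop the subscript $x$ when the context is fixed. A policy is *ideal* if it always shows the $\ell$ documents with the smallest skip probabilities, in nondecreasing order. By (1), ideal policies are optimal.

**Example 1 (ERR).** Here $w_j=1/j$ for $j\le\ell$. On the five-point relevance scale of [17], $1-u_x(a)\in\{0,\frac1{16},\frac3{16},\frac7{16},\frac{15}{16}\}$.

**Example 2 (Geometric discounts).** Here $w_j=\gamma^{j-1}$ for $j\le\ell$. The value is the success probability of a user who continues with probability $\gamma$ after each skip.

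### 2.1 Off-policy evaluation and optimization

We observe $n$ independent examples $(x,s,r)$ whose slates follow the uniform distribution $\nu$. If the logging policy only satisfies $\mu\ge\xi\nu$, multiplying each term of an estimator by $\nu/\mu$ preserves its mean. All our upper bounds then hold with $n$ multiplied by $1/\xi$.

Let $N(\varepsilon)$ be the least $n$ for which some estimator is within $\varepsilon$ of $V(\pi)$ with probability at least $3/4$. The guarantee must hold for every finite context space, every $D$, every given target $\pi$, and all rewards satisfying Assumption 1.

Let $\mathbf 1_s$ indicate the slot–document pairs in $s$, and let $\Gamma=\mathbb E_\nu[\mathbf 1_s\mathbf 1_s^T]$. The PI estimate is
$$
\hat V_{\rm PI}(\pi)=\frac1n\sum_{(x,s,r)}r\;\mathbb E_{t\sim\pi(\cdot|x)}[\mathbf 1_t]^T\,\Gamma^\dagger\mathbf 1_s .
$$
We write $\tilde V(\pi)$ for its expectation.

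## 3 Our approach

Each term of (1) depends on an unordered prefix. We use this fact first to compute what PI estimates, and then to isolate individual terms by exchanging neighboring documents.

### 3.1 Optimization with the pseudoinverse estimator

For an ideal policy $\pi^\star$, define the true regret $\Delta(\pi)=V(\pi^\star)-V(\pi)$ and the apparent regret $\tilde\Delta(\pi)=\tilde V(\pi^\star)-\tilde V(\pi)$. The next two results are proved in Appendix A.

**Theorem 1.** *Under Assumption 1, every policy satisfies*
$$
0\le\Delta(\pi)\le\Bigl(\max_j \frac{w_j}{d_j}\Bigr)\tilde\Delta(\pi).
$$
*For ERR and any $\eta\in(0,1]$, $\tilde\Delta(\pi)\le\eta$ implies $\Delta(\pi)\le5\eta\ln(e/\eta)$. The logarithm cannot be removed from a bound that is uniform in $\ell$ and $m$.*

**Corollary 1.** *Consider ERR, $\varepsilon\le1/2$, and a finite class $\Pi$ containing an ideal policy. With*
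$$
n=O\!\left(\frac{\ell m\,\ln^2(1/\varepsilon)\,\ln(2|\Pi|/\delta)}{\varepsilon^2}\right)
$$
*samples, a maximizer of $\hat V_{\rm PI}$ over $\Pi$ has regret at most $\varepsilon$ with probability at least $1-\delta$.*

Monotonicity of the metric alone would not give this guarantee.

**Example 3 (A monotone metric that misleads PI).** Let $\ell=m=3$, with ideal order $(1,2,3)$. Give reward $0$ to $(3,2,1)$ and reward $1$ to every other slate. Here $\mathbf 1_t^T\Gamma^\dagger\mathbf 1_s=2|\{j:s_j=t_j\}|-1$ by [17], so PI assigns $5/6$ to $(1,2,3)$ and $7/6$ to $(2,1,3)$. Mixing in a small amount of NDCG makes $(1,2,3)$ the unique optimum, but PI still prefers $(2,1,3)$.

### 3.2 The swap estimator

Complete each logged slate to a permutation of $A$ by appending the unshown documents in random order. For a set $T$, let $\bar u_i(T)$ be the average of $u(S)$ over the $i$-element subsets $S\subseteq T$.

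Fix $T$ with $|T|=j$, where $1\le i\le j\le\ell$ and $j<m$. For $0\le y<i$, define
$$
\Phi(y)=\Pr_\nu\bigl(|s[i]\cap T|\le y\bigr),\qquad
q(y)=\Pr_\nu\bigl(|s[i-1]\cap T|=y,\ s_i\in T,\ s_{i+1}\notin T\bigr).
$$
The *swap weight* is
$$
W_{i,T}(s)=\bigl(\mathbf 1\{s_i\in T\}-\mathbf 1\{s_{i+1}\in T\}\bigr)\frac{\Phi(y)}{q(y)},\qquad y=|s[i-1]\cap T|.
$$
We set it to zero when $q(y)=0$ or $T=A$. For instance, $W_{1,\{a\}}=(m-1)(\mathbf 1\{s_1=a\}-\mathbf 1\{s_2=a\})$. Appendix B proves the following.

**Proposition 1.** *Under Assumption 1, in every context,*
$$
\mathbb E[r\,W_{i,T}]=d_i\bigl(\bar u_i(A)-\bar u_i(T)\bigr),\qquad
\mathbb E[W_{i,T}^2]\le2j^4\binom mi\Big/\binom ji .
$$

It remains to approximate $u(T)$ using only $\bar u_i(T)$ for small $i$. Put
$$
B(j,v)=\frac{j!^2}{(j+v)!\,(j-v)!}\quad(0\le v\le j),\qquad B(j,j+1)=0,
$$
and $\beta_{j,v}=B(j,v)-B(j,v+1)$. Given degrees $0\le k_j\le j$, let
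$$
c_{j,i}=\sum_{v=i}^{k_j}(-1)^{v+i}\beta_{j,v}\binom vi\binom{v+i}{i}.
$$
For each logged example, independently draw a target slate $t\sim\pi(\cdot|x)$. The *swap estimator* is
$$
\hat V_{\rm swap}(\pi)=\frac1n\sum_{(x,s,r)}r\left(1+\sum_{j=1}^\ell\sum_{i=1}^{k_j}\frac{d_j\,c_{j,i}}{d_i}\,W_{i,t[j]}(s)\right).\tag{2}
$$

### 3.3 Deviation analysis

The degrees trade bias against variance. Appendix C proves the following bound.

**Theorem 2.** *Under Assumption 1, with probability at least $3/4$,*
$$
|\hat V_{\rm swap}(\pi)-V(\pi)|\le\sum_{j=1}^\ell d_j\sqrt{2B(j,k_j+1)}+\frac{2\sigma}{\sqrt n},
$$
*where, with an empty maximum read as zero,*
$$
\sigma=1+\max_{j\le\ell,\ 1\le i\le k_j}\frac{6^{k_j}}{d_i}\sqrt{2j^4\binom mi\Big/\binom ji}.
$$

Since $B(j,v)\le e^{-v^2/(2j)}$, degree $O(\sqrt j)$ already controls a prefix of length $j$. The estimator uses the context only to draw $t$. It therefore also applies when $u$ depends on hidden variables, such as the user's intent.

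## 4 Sample complexity

We now show that the swap estimator attains the optimal exponent. Appendix D develops the lower bounds, and Appendix E proves the three theorems of this section.

**Theorem 3.** *Consider ERR with any $2\le\ell\le m$ and $0<\varepsilon\le1/100$. Let*
$$
h=\min\{\ell,\lfloor1/\varepsilon\rfloor\},\qquad L=\ln\frac e{h\varepsilon},\qquad K=\min\{h,\sqrt{hL}\}.
$$
*Then, with universal constants,*
$$
\ln N(\varepsilon)=\Theta\Bigl(\ln\frac1\varepsilon+K\ln\frac{em}h\Bigr).
$$

In particular, $N(\varepsilon)=m^{\Theta(1/\sqrt\varepsilon)}$ when $m\ge\ell^2$ and $\varepsilon\ge1/\ell$. For complete rankings ($\ell=m$), accuracy $1/m$ costs $e^{\Theta(\sqrt m)}$ samples.

For geometric discounts we obtain the leading constant.

**Theorem 4.** *Fix $\gamma\in(0,1)$ in Example 2. Put $\alpha=\operatorname{arcosh}(1/\gamma)$ and $\lambda=\ln(1/\varepsilon)$. If $\lambda\to\infty$, $m/\lambda\to\infty$ and $\ell\ge\lambda/(\alpha\tanh\alpha)$, then*
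$$
\ln N(\varepsilon)=(1+o(1))\,\frac{\lambda}{\alpha}\,\ln\frac m\lambda .
$$

Prefix weighting must reach depth about $\lambda/\ln(1/\gamma)$. As $\gamma\to1$, $\ln(1/\gamma)\sim1-\gamma$, whereas $\alpha\sim\sqrt{2(1-\gamma)}$.

These savings require skip probabilities that do not depend on the slot. If they may, take one context, let every document other than $t_j$ satisfy the user in slot $j$, and let $t_j$ be skipped there for every $j\ne g$. Whether $t_g$ is skipped in slot $g$ changes the value of $t$ by $w_g$. It affects a logged reward only if the first $g$ slots match $t$. Accuracy below $w_g/2$ then takes $\Omega(m!/(m-g)!)$ samples.

Our last theorem completes the separation from Corollary 1.

**Theorem 5.** *Consider ERR with $m\ge\ell^4$ and $1/\ell\le\varepsilon\le1/1600$. Each of the following tasks requires at least $\frac12m^{1/(80\sqrt\varepsilon)}$ samples to succeed with probability $3/4$:*

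- *(a) estimating $V(\pi)$ within $\varepsilon$ when $\pi$ is promised to be ideal;*
- *(b) estimating $V(\pi)$ within $\varepsilon$ when relevance is on the five-point scale of Example 1;*
- *(c) selecting, from two given policies, one whose value is within $\varepsilon$ of the better value.*

Part (c) shows that the assumption on $\Pi$ in Corollary 1 cannot be dropped.

## 5 Discussion

The bias that PI shows on ERR is unavoidable in the worst case: no estimator achieves a sample complexity polynomial in $\ell$, $m$ and $1/\varepsilon$. PI nevertheless retains enough information to find the ideal ranking.

These results have limits. Corollary 1 concerns exact maximization of PI, while the learner in [17] adds regression and greedy decoding. Our constants are not optimized, and we have not tested the swap estimator empirically. The lower bounds use contexts that rarely repeat, so they do not apply when an accurate relevance model can be learned.

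## A Proof of Theorem 1 and Corollary 1

Fix a context. The function $\tilde V(t)=\mathbf 1_t^T\Gamma^\dagger\mathbb E_\nu[r\mathbf 1_s]$ is the orthogonal projection of $V$, in $L^2(\nu)$, onto the span of the indicators $\mathbf 1\{s_i=a\}$.

**Lemma 1.** *There are numbers $\phi_j(a)$ such that $\tilde V(s)=1-\sum_jd_j\sum_{a\in s[j]}\phi_j(a)$ and, for $j<m$ and $a\ne b$,*
$$
\phi_j(b)-\phi_j(a)=\bigl(u(b)-u(a)\bigr)\,\bar u_{j-1}(A\setminus\{a,b\}).\tag{3}
$$

*Proof.* Let $\sum_{a\in S}\phi_j(a)$ be a least-squares fit to $u(S)$ over all $j$-element sets $S$, with residual $\rho(S)$. The residual is orthogonal to every $\mathbf 1\{a\in S\}$. These indicators sum to $j$, so it is also orthogonal to constants.

The probability $\Pr(s_i=a\mid s[j]=S)$ equals $\mathbf 1\{a\in S\}/j$ for $i\le j$, and $\mathbf 1\{a\notin S\}/(m-j)$ for $i>j$. Hence $\rho(s[j])$ is orthogonal to every $\mathbf 1\{s_i=a\}$. Projecting (1) term by term gives the formula for $\tilde V$.

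Orthogonality to $\mathbf 1\{b\in S\}-\mathbf 1\{a\in S\}$ says that $\rho(S'\cup\{b\})-\rho(S'\cup\{a\})$ averages to zero over the $(j-1)$-element sets $S'\subseteq A\setminus\{a,b\}$. This is (3). ∎

*Proof of Theorem 1.* Let $s^\star$ be an ideal slate and $s$ any slate, with true and apparent regrets $\Delta$ and $\tilde\Delta$. Define
$$
U_j=u(s^\star[j]),\qquad R_j=1-u(s_j^\star),\qquad G_j=\sum_{i\le j}\bigl(u(s_i)-u(s_i^\star)\bigr)\ge0,\qquad\omega_j=U_{j-1}G_j .
$$
Pair each $b\in s[j]\setminus s^\star[j]$ with a distinct $a\in s^\star[j]\setminus s[j]$. Every pair has $u(b)\ge u(a)$, and every $(j-1)$-element set $S'$ has $u(S')\ge U_{j-1}$. Summing (3) over the pairs gives
$$
\tilde\Delta\ge\sum_jd_j\omega_j .\tag{4}
$$
If $j=m$, there are no pairs and $\omega_j=0$.

Next put $\delta_j=u(s[j])-U_j\ge0$. Then $\delta_j=u(s_j)\delta_{j-1}+U_{j-1}(G_j-G_{j-1})$. Using $u(s_j)\le1$ and summing by parts,
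$$
\delta_j\le\sum_{i\le j}U_{i-1}(G_i-G_{i-1})=\omega_j+\sum_{i<j}R_i\omega_i .
$$
Therefore
$$
\Delta=\sum_jd_j\delta_j\le\sum_j(d_j+R_jw_{j+1})\,\omega_j\le\sum_jw_j\omega_j .\tag{5}
$$
Combining (4) and (5) and averaging over contexts and slates proves the first claim.

For ERR, $w_{j+1}\le jd_j$. Let $X_j=R_1+\dots+R_j$. The $R_j$ are nonincreasing, so $jR_j\le X_j$, and (5) gives $\Delta\le\sum_jd_j(1+X_j)\omega_j$. Moreover, $G_j\le X_j$ and $U_{j-1}\le e^{1-X_j}$. Thus $X_j\omega_j\le M^2e^{1-M}$ whenever $X_j>M\ge2$, and so
$$
\Delta\le(1+M)\tilde\Delta+M^2e^{1-M}.
$$
This inequality survives averaging. If $\tilde\Delta(\pi)\le\eta$, take $M=2\ln(e/\eta)$. Then $M\eta\le2$ and
$$
\Delta(\pi)\le(1+M)\eta+M^2\eta^2/e\le(3/2+2/e)M\eta\le5\eta\ln(e/\eta).
$$

For tightness, let $\ell=2j$. Give $j$ documents $u=1$ and all others $u=1/2$, and let $s$ show the former in its last $j$ slots. Then $\Delta\ge2^{-j-1}/(j+1)$. By (3), as $m\to\infty$,
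$$
\tilde\Delta\to\sum_{i>j}d_i(i-j)2^{-i}=\Theta(2^{-j}/j^2).
$$
Hence $\Delta=\Omega(\tilde\Delta\ln(1/\tilde\Delta))$. ∎

*Proof of Corollary 1.* Under uniform logging, the PI weight of any target has second moment and absolute value at most $\ell m$ [17, Appendices B and E]. These bounds do not involve the rewards. Put $\Lambda=\ln(2|\Pi|/\delta)$. By Bernstein's inequality and a union bound, with probability $1-\delta$,
$$
\max_{\pi\in\Pi}|\hat V_{\rm PI}(\pi)-\tilde V(\pi)|=O\bigl(\sqrt{\ell m\Lambda/n}+\ell m\Lambda/n\bigr).
$$
The apparent regret of a maximizer is at most twice this quantity. Apply Theorem 1 with $\eta$ a small constant multiple of $\varepsilon/\ln(1/\varepsilon)$. ∎

## B Proof of Proposition 1

The case $T=A$ is trivial. Otherwise let $Y=|s[i]\cap T|$ and $\varphi(y)=\Pr(Y=y)$. This hypergeometric distribution is unimodal. Its support is $\{\max(0,i+j-m),\dots,i\}$, and $\varphi(i)=\binom ji/\binom mi$.

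If $y<i$ and $\Phi(y)>0$, then
$$
q(y)=\varphi(y+1)\cdot\frac{y+1}i\cdot\frac{m-j-i+y+1}{m-i}\ge\frac{\varphi(y+1)}{ij}>0.\tag{6}
$$
Indeed, the numerator $m-j-i+y+1$ is at least $1$, and the denominator $m-i$ exceeds it by $j-y-1$.

*Mean.* Write $W=W_{i,T}$. Exchanging $s_i$ and $s_{i+1}$ preserves $\nu$, negates $W$, and fixes every prefix set except $s[i]$. By (1), $\mathbb E[rW]=-d_i\mathbb E[Wu(s[i])]$.

The same exchange shows that the event $\{|s[i-1]\cap T|=y,\ s_i\notin T,\ s_{i+1}\in T\}$ has probability $q(y)$. Consequently, with $\Phi(-1)=0$,
$$
\mathbb E[W\mathbf 1\{Y=y\}]=\Phi(y-1)-\Phi(y)\mathbf 1\{y<i\}=\mathbf 1\{y=i\}-\varphi(y).
$$
The weight $W$ depends only on which positions hold elements of $T$. Given those positions, $s[i]$ is uniform among the $i$-element sets with $Y$ elements in $T$. Hence
$$
\mathbb E[Wu(s[i])]=\mathbb E[u(s[i])\mid Y=i]-\mathbb E[u(s[i])]=\bar u_i(T)-\bar u_i(A).
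$$

*Second moment.* We claim that $\Phi(y)^2/\varphi(y+1)\le i/\varphi(i)$ whenever $y<i$ and $\Phi(y)>0$. This is immediate if $\varphi(y+1)\ge\varphi(i)$. Otherwise, unimodality gives $\varphi(y')\le\varphi(y+1)$ for all $y'\le y$, so $\Phi(y)\le i\varphi(y+1)$ and the claim follows. By (6),
$$
\mathbb E[W^2]=2\sum_{y<i:\ \Phi(y)>0}\frac{\Phi(y)^2}{q(y)}\le\frac{2i^3j}{\varphi(i)}\le\frac{2j^4}{\varphi(i)}.\qquad∎
$$

## C Proof of Theorem 2

We use the Hahn polynomials with both parameters zero ([7]; [10, Sec. 9.5]). For $0\le v\le j$, they are
$$
Q_v(z)=\sum_{i=0}^v(-1)^i\binom vi\binom{v+i}i\binom zi\Big/\binom ji .
$$
They have degree $v$, are orthogonal for counting measure on $\{0,\dots,j\}$, and satisfy
$$
Q_v(j)=(-1)^v,\qquad\|Q_v\|_2^{-2}=\frac{2v+1}{j+v+1}B(j,v)=\beta_{j,v}.\tag{7}
$$
It follows that $\mathbf 1\{z=j\}=\sum_v(-1)^v\beta_{j,v}Q_v(z)$. The terms with $v\le k_j$ sum to
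$$
p_j(z)=\sum_{i=0}^{k_j}c_{j,i}\binom zi\Big/\binom ji .
$$
The remainder has squared norm $\sum_{v>k_j}\beta_{j,v}=B(j,k_j+1)$. Any two of its values therefore differ by at most $\sqrt{2B(j,k_j+1)}$. Since $\sum_v\beta_{j,v}=1$, we also have
$$
\sum_i|c_{j,i}|\le\max_{v\le k_j}\sum_i\binom vi2^{v+i}=6^{k_j}.\tag{8}
$$

Fix a context and a target slate $t$. For $|T|=j$, put $e_j(T)=u(T)-\sum_ic_{j,i}\bar u_i(T)$. Mark each $a\in T$ independently with probability $u(a)$, and let $Z$ count the marks. Then $e_j(T)=\mathbb E[\mathbf 1\{Z=j\}-p_j(Z)]$. So all values of $e_j$ lie in one interval of length $\sqrt{2B(j,k_j+1)}$.

Their average over $T$ is $\bar e_j=\bar u_j(A)-\sum_ic_{j,i}\bar u_i(A)$. We have $\mathbb E[r]=1-\sum_jd_j\bar u_j(A)$, so by Proposition 1 a summand of (2) has mean
$$
V(x,t)+\sum_jd_j\bigl(e_j(t[j])-\bar e_j\bigr).
$$
This bounds the bias. By Minkowski's inequality, (8), Proposition 1 and $\sum_jd_j=1$, each summand has second moment at most $\sigma^2$. Chebyshev's inequality finishes the proof. ∎

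For later use, write
$$
B(j,v)=\prod_{i=1}^v\Bigl(1-\frac{2i-1}{j+i}\Bigr)=\prod_{i=1}^v\Bigl(1+\frac{2i-1}{j-i+1}\Bigr)^{-1}.
$$
These two products give
$$
B(j,v)\le e^{-v^2/(2j)},\qquad\text{and}\qquad B(j,v)\ge e^{-2v^2/j}\ \text{ if }v\le j/2.\tag{9}
$$

## D Tools for the lower bounds

In all our instances, each shown document $a$ is skipped independently with probability $u_x(a)$. The reward is $w_\tau$, where $\tau$ is the first slot not skipped, or $\ell+1$ if there is none. The reward thus reveals the click position.

**Lemma 2.** *Let $P_0,P_1$ be distributions of $u$ under which the mean values of a slate $t$ differ by more than $2\varepsilon$. If the induced distributions of $(s,r)$ are within $p$ in total variation, then evaluation within $\varepsilon$ needs $n\ge1/(2p)$, even when every $u_x$ lies in the support of $P_0$ or $P_1$.*

*Proof.* Take $M$ equally likely contexts, and let the target always show $t$. Under hypothesis $b$, draw the vectors $u_x$ independently from $P_b$. A context repeats with probability at most $n^2/M$, so the two laws of the logs are within $np+n^2/M$.

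As $M\to\infty$, the target's value converges in probability to its mean under $P_b$. A successful estimator therefore yields a test with both error probabilities at most $1/4+o(1)$. This forces $np\ge1/2$. ∎

Let $E_k(f)$ be the error of best uniform approximation to $f$ by polynomials of degree at most $k$ on a given domain. We use the standard duality for continuous $f$ on a finite set or a compact interval [6, 19]: there are two finitely supported distributions that agree on all polynomials of degree at most $k$, and whose means of $f$ differ by $2E_k(f)$.

For $g\le\ell$, define $f_g(u)=\sum_{j\le g}d_j\,u_1\cdots u_j$ on $\{0,1\}^g$.

**Lemma 3.** *If $k<g\le\ell$ and $E_k(f_g)>\varepsilon$, then $N(\varepsilon)\ge\frac12(m/g)^{k+1}$.*

*Proof.* Draw $(u(t_1),\dots,u(t_g))$ from the two dual distributions, and set $u=0$ elsewhere. The value of $t$ is $1-f_g$. Unless $s[k+1]\subseteq t[g]$, the reward depends on at most $k$ of the random bits, so it has the same law under both distributions. The exceptional event has probability at most $(g/m)^{k+1}$. Apply Lemma 2. ∎

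**Lemma 4.** *Let $\theta\in(0,1]$ and $F(\zeta)=\sum_{j\le g}d_j\zeta^j$ on $[1-\theta,1]$. Let $S_j$ be a sum of $j$ independent steps, each equal to $+1$ or $-1$ with probability $\theta/4$ apiece and to $0$ otherwise. For $k\ge1$,*
$$
E_k(f_g)\ge E_k(F)\ge\frac14\sum_{j\le g}d_j\Pr(|S_j|\ge2k).
$$

*Proof.* Averaging an approximation to $f_g$ over independent bits of mean $\zeta$ gives an approximation to $F$. This proves the first inequality.

For the second, substitute $\zeta=1-\frac\theta2+\frac\theta2\cos\vartheta$. Then $F$ becomes $G(\vartheta)=\sum_jd_j\mathbb E\cos(\vartheta S_j)$. Let $\mathcal F_k$ be the Fejér operator, which multiplies frequency $v$ by $(1-|v|/k)_+$ and has norm one on bounded functions. The de la Vallée Poussin operator $\mathcal V=2\mathcal F_{2k}-\mathcal F_k$ has norm at most three and fixes trigonometric polynomials of degree $k$. Thus $\|G-\mathcal VG\|_\infty\le4E_k(F)$.

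The multipliers of $\mathcal V$ lie in $[0,1]$ and vanish for $|v|\ge2k$, and $G$ has nonnegative Fourier coefficients. Hence $(G-\mathcal VG)(0)\ge\sum_jd_j\Pr(|S_j|\ge2k)$. ∎

When $\theta=1$, the variable $S_j+j$ is binomial with parameters $2j$ and $1/2$. In that case, for $0\le v\le j$,
$$
\Pr(S_j=v)=B(j,v)\Pr(S_j=0),\qquad\Pr(S_j=0)\ge\frac1{2\sqrt j}.\tag{10}
$$

**Lemma 5.** *For $0\le k\le j$ and $1\le j<\ell$, we have $E_k(f_{j+1})\ge d_{j+1}\sqrt{B(j,k)}\big/(2j+2)$.*

*Proof.* Let $z=u_1+\dots+u_j$ and $\psi(u)=(2u_{j+1}-1)Q_k(z)/\binom jz$. The first factor makes $\psi$ orthogonal to every monomial without $u_{j+1}$. A monomial containing $u_{j+1}$ and $i<k$ other variables has inner product $\sum_zQ_k(z)\binom zi/\binom ji=0$ with $\psi$. So $\psi$ is orthogonal to all polynomials of degree at most $k$, and $E_k(f_{j+1})\ge|\langle\psi,f_{j+1}\rangle|/\|\psi\|_1$.

By (7), $|\langle\psi,f_{j+1}\rangle|=d_{j+1}$ and $\beta_{j,k}\ge B(j,k)/(j+1)$. Finally, $\|\psi\|_1=2\|Q_k\|_1\le2\sqrt{(j+1)/\beta_{j,k}}$ by Cauchy–Schwarz. ∎

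## E Proofs of the sample complexity bounds

### E.1 Proof of Theorem 3

*Upper bound.* Let $H=\min\{\ell,8h\}$. Set $k_j=0$ for $j>H$. For $j\le H$, set
$$
\Lambda_j=\ln\frac{16H}{\varepsilon j^2}>0,\qquad k_j=\min\bigl\{j,\lfloor2\sqrt{j\Lambda_j}\rfloor\bigr\}.
$$
If $H<\ell$, then $H=8\lfloor1/\varepsilon\rfloor\ge4/\varepsilon$, so the terms $j>H$ contribute at most $\sqrt2\,\varepsilon/4$ to the bias in Theorem 2. By (9), the other terms contribute at most
$$
\frac{\sqrt2\,\varepsilon}{16H}\sum_{j\le H}d_jj^2\le\frac{\sqrt2\,\varepsilon}8 .
$$
The total is below $2\varepsilon/3$, so $N(\varepsilon)\le\lceil36\sigma^2/\varepsilon^2\rceil$.

For $i\le j\le H$, we have $\binom mi/\binom ji\le(em/j)^i$ and $1/d_i\le2H^2$. Therefore
$$
\ln\sigma=O\Bigl(\ln H+\max_{j\le H}k_j\ln\frac{em}j\Bigr).
$$
Write $y=H/j\ge1$. Then $\Lambda_j\le3L(1+\ln y)$, and
$$
k_j\le10K\sqrt{\frac{1+\ln y}y},\qquad\ln\frac{em}j\le(1+\ln y)\ln\frac{em}h .
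$$
The function $(1+\ln y)^{3/2}/\sqrt y$ is bounded for $y\ge1$, and $H\le8/\varepsilon$. The upper bound follows.

*Lower bound.* Apply Lemma 2 to two fixed vectors: $u\equiv1$, and the same vector with $u(t_1)=1-3\varepsilon$. This gives $N\ge1/(6\varepsilon)$, so $\ln N\ge\frac12\ln(1/\varepsilon)\ge2$.

Lemma 3 with $g=1$ and $k=0$ gives $N\ge m/2$, because $E_0(f_1)=1/4$. Thus $\ln N\ge\frac12\ln(em)$. This proves the theorem whenever $K$ is below any fixed universal constant.

For larger $K$, take
$$
g=\lfloor e^{-8}h\rfloor\ge32,\qquad k=\Bigl\lfloor\tfrac1{16}\min\{g,\sqrt{gL}\}\Bigr\rfloor\ge1 .
$$
Use Lemma 4 with $\theta=1$. For $g/2\le j\le g$, the interval $[2k,2k+\sqrt j]$ contains at least $\sqrt j$ integers, all at most $j/2$. By (9), (10) and symmetry,
$$
\Pr(|S_j|\ge2k)\ge e^{-2(2k+\sqrt j)^2/j}\ge e^{-4-32k^2/g}.
$$
Also $\sum_{g/2\le j\le g}d_j\ge1/(2g)$. Hence
$$
E_k(f_g)\ge\frac{e^{-7-32k^2/g}}g\ge\frac eh\,e^{-L/8}>\frac eh\,e^{-L}=\varepsilon .
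$$
Since $k+1=\Omega(K)$ and $m/g\ge em/h$, Lemma 3 gives $\ln N=\Omega(K\ln(em/h))$. ∎

### E.2 Proof of Theorem 4

Let $S_j$ be as in (10). It is a sum of $2j$ independent fair steps $\pm\frac12$, so $\mathbb Ee^{2\alpha S_j}=(\cosh\alpha)^{2j}=\gamma^{-2j}$. Thus
$$
P_j(v)=\gamma^{2j}e^{2\alpha v}\Pr(S_j=v)
$$
is a shifted binomial distribution with mean $j\tanh\alpha$. Fix $\eta\in(0,1)$. Implied constants below may depend on $\gamma$ and $\eta$.

*Upper bound.* From $P_j(v)\le1$ and (10), we get $\gamma^{2j}B(j,v)\le2\sqrt j\,e^{-2\alpha v}$. Take
$$
H=\min\bigl\{\ell,\lceil2\lambda/\ln(1/\gamma)\rceil\bigr\},\qquad k=\lceil(1+\eta)\lambda/\alpha\rceil .
$$
Use $k_j=\min\{j,k\}$ for $j\le H$, and $k_j=0$ otherwise. Since $d_j\le\gamma^{j-1}$, the bias in Theorem 2 is $O(\varepsilon^2+\lambda^{5/4}\varepsilon^{1+\eta})=o(\varepsilon)$. Eventually $k\le m/2$, so $\sigma^2\le e^{O(\lambda)}\binom mk$. Hence
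$$
\ln N\le k\ln(m/\lambda)+O(\lambda).
$$

*Lower bound.* Take $j=\lfloor(1-\eta)\lambda/(\alpha\tanh\alpha)\rfloor<\ell$, and let $k$ be a mode of $P_j$. A binomial mode is within one of the mean, so $k=(1-\eta)\lambda/\alpha+O(1)$. Since $P_j(k)\ge1/(2j+1)$, equation (10) gives $\gamma^{2j}B(j,k)\ge e^{-2\alpha k}/(2j+1)$.

Now $d_{j+1}\ge(1-\gamma)\gamma^j$, so Lemma 5 yields $E_k(f_{j+1})=\Omega(\lambda^{-3/2}\varepsilon^{1-\eta})$. This eventually exceeds $\varepsilon$, and Lemma 3 gives
$$
\ln N\ge k\ln(m/\lambda)-O(\lambda).
$$
The $O(\lambda)$ terms are negligible because $m/\lambda\to\infty$. Letting $\eta\to0$ completes the proof. ∎

### E.3 Proof of Theorem 5

Use Lemma 4 with $g=\ell$, $\theta=15/16$ and $k=\lfloor1/(40\sqrt\varepsilon)\rfloor\ge1$. The hypotheses give $18k^2\le\ell$.

For $j\ge18k^2$, we have $\mathbb ES_j^2=j\theta/2\ge8k^2$ and $\mathbb ES_j^4\le4(\mathbb ES_j^2)^2$. The Paley–Zygmund inequality gives $\Pr(|S_j|\ge2k)\ge1/16$. Therefore
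$$
E_k(F)\ge\frac1{64}\cdot\frac1{18k^2}>\varepsilon .
$$
Let $P_0,P_1$ be dual distributions for $F$ on $[1/16,1]$.

(a) Draw $\zeta\sim P_b$. Set $u=\zeta$ on $t[\ell]$ and $u=1$ elsewhere. The slate $t$ is ideal and has value $1-F(\zeta)$.

If $s$ contains at most $k$ documents of $t$, the probability of each reward is a polynomial in $\zeta$ of degree at most $k$. The reward then has the same law under both hypotheses. The remaining slates have total probability at most
$$
\binom\ell{k+1}\Bigl(\frac\ell m\Bigr)^{k+1}\le m^{-(k+1)/2}\le m^{-1/(80\sqrt\varepsilon)}.
$$
Lemma 2 proves the claim.

(b) Given $\zeta$, independently give each document of $t$ the skip probability $1/16$ with probability $(1-\zeta)/\theta$, and $1$ otherwise. Both values belong to the five-point scale, and the conditional mean is $\zeta$. The mean value of $t$ and the law of $(s,r)$ are the same as in (a), so Lemma 2 applies again.

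(c) In the construction of (a), take a second slate $t'$ disjoint from $t$. Give its documents a common skip probability drawn independently from $(P_0+P_1)/2$. The total variation bound is unchanged. The mean value of $t$ exceeds that of $t'$ by $E_k(F)>\varepsilon$ under one hypothesis, and falls short by the same amount under the other. A successful selection therefore tests the two hypotheses, and the proof of Lemma 2 gives the same bound. ∎
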